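# Differentially private selection of nested partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query with subtotals, such as GROUP BY ROLLUP, places each user in up to $\kappa$ nested partitions drawn from an unbounded set. For $\kappa=1$, Desfontaines, Voss, Gipson and Mandayam found the largest probability with which an $(\varepsilon,\delta)$-differentially private mechanism can release a partition of $n$ users. For larger $\kappa$, their method divides both $\varepsilon$ and $\delta$ by $\kappa$.

We show that when the partitions are nested, $\varepsilon$ need not be divided at all. A one-pass mechanism releases every partition, at every level, with at least their optimal probability for $(\varepsilon,\delta/\kappa)$. This guarantee is optimal among all mechanisms, up to an additive error $O_\varepsilon(\sqrt{\kappa\delta})$ in the release probability. The mechanism also selects keys from a stream with $\kappa$ time steps, where it is optimal among online mechanisms up to an error $O_\varepsilon(\sqrt\delta\log\kappa)$.

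## 1 Introduction

Imagine an engineer who wants to know, at several levels of detail, which devices connect to a service. One query gives all the levels.

```sql
SELECT vendor, device_model, os_build, COUNT(DISTINCT user_id)
FROM database
GROUP BY ROLLUP(vendor, device_model, os_build)
```

Besides the grand total, each user appears in three partitions: a vendor, a model of that vendor, and a build of that model. Any of these names could be unique to one person. A private version of the query must therefore decide which rows may appear at all. This task is called *partition selection*.

Desfontaines, Voss, Gipson and Mandayam [DVGM22] solved it exactly when each user belongs to one partition. They asked whether their approach has a simple and efficient extension to users with $\kappa>1$ partitions. Their fallback is to split the privacy budget. The number of users that a partition needs then grows from about $\frac1\varepsilon\ln\frac1\delta$ to about $\frac\kappa\varepsilon\ln\frac1\delta$.

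We answer their question for *nested* partitions. This case covers subtotals, geographic hierarchies, prefixes of strings, and repeated releases from a growing database. The number of users needed is about
$$\frac1\varepsilon\ln\frac1\delta+\frac1\varepsilon\ln\kappa ,$$
and both terms are necessary, with these constants, when $\kappa\delta$ is small. More precisely, we determine the best release probability that can be guaranteed for every number of users, up to an explicit error that vanishes with $\kappa\delta$.

After reviewing prior work and fixing definitions, we state the main result, construct the mechanism, and prove its privacy and optimality. We then turn to streams, give numerical values, and discuss extensions.

### 1.1 Prior work

Korolova et al. [KKMN09] selected partitions by thresholding noisy counts. The optimal rule for one partition per user is due to [DVGM22], and Harrison and Manurangsi [HM26] extended it to Rényi privacy.

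**Arbitrary sets of partitions.** Gopi et al. [GGK+20] introduced weighted and policy-based mechanisms for users who hold arbitrary sets. In that generality, Dick et al. [DKK+25] showed that no mechanism is optimal on all databases at once; see also [HM26]. These works do not use nesting.

**Heavy nodes in trees.** Several algorithms avoid paying for each level of a tree separately. PrivTree [ZXX16] does so by subtracting a depth-dependent bias from each count. Ghazi et al. [GKK+23] estimate counts up to a constant factor and an additive error $O(\frac1\varepsilon\log\frac\kappa\delta)$. Biswas et al. [BCK+24] find hierarchical heavy hitters with an error logarithmic in the height.

More recently, Lebeda et al. [LECB26] classified nodes as heavy or light with margin $O_{\varepsilon,\delta}(\sqrt{\log\kappa}\log\log\kappa)$, and Bao et al. [BCXY26] made the dependence on the height doubly logarithmic. Under pure differential privacy, [HFF27] obtains the optimal order of error on binary tries.

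**Streams.** Key selection under continual observation is studied in [CR22, ZDK+23]. For a single key, the sparse vector technique [DNR+09] detects when a count crosses a threshold, with error $O(\frac1\varepsilon\log\kappa)$. It divides $\varepsilon$ between the threshold and the counts. Cohen et al. [CLN+24] proved that order $\log\kappa$ is necessary online, for constant $\varepsilon$ and small $\delta$. Section 3 refines their interval-halving argument.

**Comparison with this work.** The error bounds above hold up to constant factors. When $\kappa\le1/\delta$, such bounds cannot tell a hierarchy from a single level, since $\ln(\kappa/\delta)\le2\ln(1/\delta)$. We determine the release probability itself, which to our knowledge was known only for $\kappa=1$.

Our converse applies to every private mechanism that never outputs an empty partition, including the algorithms above when they are tuned to have this property. It does not cover offline mechanisms on trees much taller than $1/\delta$. There, the bounds of [LECB26, BCXY26] grow more slowly with $\kappa$ than ours.

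### 1.2 Definitions

Throughout, $\varepsilon>0$ and $\delta\in(0,1)$, and we write
$$d=\frac{\delta}{e^\varepsilon-1}.$$

**Definition 1 (Differential privacy).** Two databases are *neighbors* if one is the other plus one user. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all sets $S$ of outputs.

**Definition 2 (Nested partition selection).** A *hierarchy* is a rooted forest on a countable set of partitions. Its *height* $\kappa$ is the largest number of partitions on a path from a partition to its root. Let $b$ be one plus the largest number of partitions with two or more children on such a path, so that $1\le b\le\kappa$.

A database $D$ has finitely many users. Each is located at one partition, and contributes to it and to all its ancestors. We write $n_v$ for the number of users contributing to $v$. A *partition selection mechanism* outputs a subset of $\{v: n_v>0\}$.

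The release probabilities that we need come from two increasing affine maps,
$$\alpha_\gamma(p)=e^\varepsilon p+\gamma,\qquad \beta_\zeta(p)=1-e^{-\varepsilon}(1-p-\zeta).$$
Suppose an event has probability $p$ under an $(\varepsilon,\delta)$-DP mechanism. On any neighboring database, its probability is at most $\min(\alpha_\delta(p),\beta_\delta(p))$. This is Definition 1 applied to the event and to its complement. With $c=\zeta/(e^\varepsilon-1)$, the iterates satisfy
$$\alpha_\delta^t(p)=e^{t\varepsilon}p+d\,(e^{t\varepsilon}-1),\qquad 1+c-\beta_\zeta^t(p)=e^{-t\varepsilon}(1+c-p).\tag{1}$$

**Definition 3 (Release curves).** Let $\pi_{\gamma,\zeta}(0)=0$ and
$$\pi_{\gamma,\zeta}(n+1)=\min\big(\alpha_\gamma(\pi_{\gamma,\zeta}(n)),\ \beta_\zeta(\pi_{\gamma,\zeta}(n)),\ 1\big).$$
We write $\pi_{\rm opt}=\pi_{\delta,\delta}$ and $\pi_{\rm nest}=\pi_{\delta/\kappa,\,\delta/b}$.

The curve $\pi_{\rm opt}$ is the optimal primitive of [DVGM22] for $(\varepsilon,\delta)$-DP. Since $b\le\kappa$, we have $\pi_{\rm nest}\ge\pi_{\delta/\kappa,\delta/\kappa}$, and the latter is their primitive for $(\varepsilon,\delta/\kappa)$-DP.

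## 2 Main result

We compare mechanisms by what they promise to a partition with $n$ users.

**Definition 4 (Optimal guarantee).** The *guarantee* $g_{\mathcal M}(n)$ is the infimum of $\mathbb P[v\in\mathcal M(D)]$ over all $D$ and $v$ with $n_v=n$. The *optimal guarantee* $p^*(n)$ is the supremum of $g_{\mathcal M}(n)$ over all $(\varepsilon,\delta)$-DP partition selection mechanisms.

The mechanisms in this supremum may correlate their decisions arbitrarily, and may be tailored to $n$.

**Theorem 1 (Nested selection without splitting $\varepsilon$).** On every hierarchy of height $\kappa$, there is an $(\varepsilon,\delta)$-DP partition selection mechanism $\mathcal M_{\rm nest}$ such that, for every database $D$ and every partition $v$,
$$\mathbb P[v\in\mathcal M_{\rm nest}(D)]\ge\pi_{\rm nest}(n_v).$$
Its output is closed under taking ancestors. It makes one bottom-up pass, with a number of real-number operations linear in the number of non-empty partitions.

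**Theorem 2 (Optimality).** On every hierarchy of height $\kappa$:

1. For all $n$,
$$\sqrt{\pi_{\rm nest}(n)}\ \le\ \sqrt{p^*(n)}\ \le\ \sqrt{\pi_{\rm nest}(n)}+\cosh(\varepsilon/2)\sqrt{\frac{\kappa\delta}{e^\varepsilon-1}}.$$
2. Let $\theta=\tanh(\varepsilon/2)$. If $\kappa\delta\le\theta^3$ and $n+1\ge\frac2\varepsilon\ln\frac\kappa\theta$, then
$$p^*(n)\le\pi_{\rm nest}(n+1)+\Big(1-\frac1b\Big)\frac{\delta}{e^\varepsilon-1}.$$

Part 2 says that no mechanism saves more than one user, up to an additive term that is below $d$ and vanishes when $b=1$. Some restriction on $n$ is needed there. Publishing each user's partitions with probability $\delta$ is private and guarantees $\delta$ at $n=1$, whereas $\pi_{\rm nest}(2)\le(e^\varepsilon+1)\delta/\kappa$.

We first construct the mechanism, then prove its privacy, and then prove Theorem 2. Section 2.4 adds a comparison on each individual database, whose case $\kappa=1$ is the main result of [DVGM22].

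### 2.1 Recursive construction

A released child already reveals that its parent is non-empty. So a decision about $v$ is needed only when none of its children is released. Let $r$ be the probability of that event. Roughly, we apply the one-level rule to $v$ as if it had
$$n_v-\tfrac1\varepsilon\ln\tfrac1r$$
users. If a new user multiplies $r$ by $e^{-t\varepsilon}$, this discounted count rises by only $1-t$, so privacy loss incurred below $v$ is not incurred again at $v$. The discount does not hurt $v$, because it is offset by the chance that a child is released.

Discounted counts also appear in [ZXX16] and in the definition of hierarchical heavy hitters [BCK+24]. Here the discount is computed from a release probability, which is what allows exact accounting.

To make this precise, fix $A\ge1$, $\gamma>0$ and $\zeta\ge0$. Theorem 1 uses
$$A=e^\varepsilon,\qquad\gamma=\delta/\kappa,\qquad\zeta=\delta/b,\tag{2}$$
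and other values appear only in Section 5. Put $c=\zeta/(e^\varepsilon-1)$ and $K=1+c$. Define $f(n)=0$ for $n\le0$, and
$$f(n+1)=\min\big(Af(n)+\gamma,\ \beta_\zeta(f(n))\big)\quad\text{for }n\ge0.$$
By (1) and induction, $0\le f(n)<K$. Both arguments of the minimum exceed $f(n)$, so for every integer $n$,
$$f(n)\le f(n+1)\le Af(n)+\gamma,\qquad K-f(n+1)\ge e^{-\varepsilon}(K-f(n)).\tag{3}$$
With the values (2), $\pi_{\rm nest}=\min(f,1)$.

Let $y_j=Ke^{-j\varepsilon}$ for $j=0,1,\dots$. For $n\ge0$, define $\mu(n,\cdot)$ on $(0,K]$ by
$$\mu(n,y_j)=e^{-j\varepsilon}f(n-j),$$
with linear interpolation on each interval $[y_{j+1},y_j]$. Let $\nu(n,y)=y-\mu(n,y)$. Note that $0\le\mu(n,y)<y$ and $\mu(0,y)=0$.

**Definition 5 (The mechanism $\mathcal M_{\rm nest}$).** Empty partitions are never released, and have $q_v=1$. Process the other partitions with children before parents. At $v$, compute
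$$r_v=\prod_{u\text{ child of }v}q_u,\qquad m_v=\min\big(r_v,\ \mu(n_v,r_v+c)\big),\qquad q_v=r_v-m_v.$$
If a child of $v$ was released, release $v$. Otherwise, release $v$ with probability $m_v/r_v$, using a fresh coin and reading $0/0$ as $0$.

The argument $r_v+c$ lies in $(0,K]$. This is clear if $c>0$, and follows by induction from $\mu(n,y)<y$ if $c=0$. The formulas also hold for empty partitions, and they give
$$q_v+c=\max\big(c,\ \nu(n_v,r_v+c)\big).\tag{4}$$
The numbers $r_v,m_v,q_v$ depend on the database but not on the coins.

**Lemma 1.** Let $n\ge0$, $y\in(0,K]$ and $e^{-\varepsilon}y\le y'\le y$. Then:

* (a) $\nu(n,y)\le K-f(n)$;
* (b) $e^{-\varepsilon}\mu(n,y)\le\mu(n+1,y')\le A\mu(n,y)+\gamma$;
* (c) $e^{-\varepsilon}\nu(n,y)\le\nu(n+1,y')\le\nu(n,y)$.

*Proof.* We use three facts.

First, $\mu(n,\cdot)$ and $\nu(n,\cdot)$ are nondecreasing. Their values at $y_j$ are $e^{-j\varepsilon}f(n-j)$ and $e^{-j\varepsilon}(K-f(n-j))$, and both are nonincreasing in $j$ by (3).

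Second, $\mu(n+1,e^{-\varepsilon}y)=e^{-\varepsilon}\mu(n,y)$, and hence the same identity holds for $\nu$. At $y=y_j$ this is the definition, and both sides are affine on each $[y_{j+1},y_j]$.

Third, $\mu(n,y)\le\mu(n+1,y)\le A\mu(n,y)+\gamma$. This follows from (3) at each $y_j$, and interpolation preserves it.

The first fact gives (a), since $\nu(n,K)=K-f(n)$. It also places $\mu(n+1,y')$ and $\nu(n+1,y')$ between their values at $e^{-\varepsilon}y$ and at $y$. The second fact then gives the lower bounds in (b) and (c), and the third gives the upper bounds. ∎

**Lemma 2 (Release probability).** Partition $v$ is released with probability $1-q_v\ge\min(f(n_v),1)$.

*Proof.* The subtrees of distinct children use independent coins. By induction, no child of $v$ is released with probability $r_v$, so $v$ is not released with probability $r_v-m_v=q_v$. By (4) and Lemma 1(a), $q_v\le\max(0,1-f(n_v))$. ∎

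### 2.2 Derivation of the privacy guarantee

Let $D'$ be $D$ plus one user located at $v_1$. Let $v_1,\dots,v_h$ be the path from $v_1$ to its root, so that $h\le\kappa$. Write $r_i,m_i,q_i$ for the values at $v_i$ on $D$, use primes for $D'$, and set $q_0=q_0'=1$.

Let $\sigma_i$ be the product of $q_u$ over the children $u$ of $v_i$ that are off the path. It is the same on both databases, and
$$r_i=\sigma_iq_{i-1},\qquad r_i'=\sigma_iq_{i-1}'.$$

**Lemma 3.** For $1\le i\le h$:

* (a) $r_i'\le r_i\le e^\varepsilon r_i'+\zeta$ and $q_i'\le q_i\le e^\varepsilon q_i'+\zeta$;
* (b) $m_i'\le Am_i+\gamma$;
* (c) if $q_i'>0$, then $m_i\le e^\varepsilon m_i'$.

*Proof.* The inequalities for $q$ hold at index $0$. Suppose they hold at $i-1$. Multiplying by $\sigma_i\le1$ gives those for $r_i$. Since $\zeta+c=e^\varepsilon c$, these say that $y=r_i+c$ and $y'=r_i'+c$ satisfy $e^{-\varepsilon}y\le y'\le y$.

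The count of $v_i$ rises from some $n$ to $n+1$, so Lemma 1 applies. Lemma 1(c) and (4) give $e^{-\varepsilon}(q_i+c)\le q_i'+c\le q_i+c$, which proves (a).

By Lemma 1(b), $m_i'\le\min(r_i,A\mu(n,y)+\gamma)\le Am_i+\gamma$. Finally, if $q_i'>0$, then $m_i'=\mu(n+1,y')\ge e^{-\varepsilon}\mu(n,y)\ge e^{-\varepsilon}m_i$. ∎

**Lemma 4 (Privacy).** For every set $S$ of outputs,
$$\begin{aligned}
\mathbb P[\mathcal M_{\rm nest}(D')\in S]&\le A\,\mathbb P[\mathcal M_{\rm nest}(D)\in S]+\kappa\gamma,\\
\mathbb P[\mathcal M_{\rm nest}(D)\in S]&\le e^\varepsilon\,\mathbb P[\mathcal M_{\rm nest}(D')\in S]+b\zeta.
\end{aligned}$$

*Proof.* Let $T_i$ be the part of the output in the subtrees of the off-path children of $v_i$. Let $T_0$ be the part in the other trees of the forest. The variables $T_0,\dots,T_h$ are independent of each other and of the coins on the path, and they have the same laws on $D$ and $D'$. For $i\ge1$, $\mathbb P[T_i=\emptyset]=\sigma_i$.

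Classify outputs by the lowest released partition on the path. Exactly one of the following events occurs, with $1\le i\le h$.

| Event | Description | Probability on $D$ |
|---|---|---|
| $O_i$ | $v_i$ is released and none of its children is | $m_i$ |
| $B_i$ | $T_i\ne\emptyset$, and $v_{i-1}$ is not released if $i\ge2$ | $(1-\sigma_i)q_{i-1}$ |
| $Z$ | $v_h$ is not released | $q_h$ |

Given one of these events, the law of the output is the same on both databases:

* Given $O_i$, the released part of the path is $v_i,\dots,v_h$, and $T_1,\dots,T_i$ are empty.
* Given $B_i$, the released part of the path is the same, $T_1,\dots,T_{i-1}$ are empty, and $T_i$ is conditioned to be non-empty.
* Given $Z$, nothing is released in the user's tree.

In each case, the remaining $T$'s keep their unconditional laws.

Write $P(X)$ and $P'(X)$ for the probabilities of such an event $X$ on $D$ and $D'$. There are then weights $w_X\in[0,1]$ such that the two probabilities of $S$ are $\sum_Xw_XP(X)$ and $\sum_Xw_XP'(X)$. It suffices to prove
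$$\sum_X\big(P'(X)-AP(X)\big)_+\le\kappa\gamma,\qquad\sum_X\big(P(X)-e^\varepsilon P'(X)\big)_+\le b\zeta.$$

In the first sum, the events $B_i$ and $Z$ contribute nothing, by Lemma 3(a). Each $O_i$ contributes at most $\gamma$, by Lemma 3(b).

In the second sum, each $B_i$ contributes at most $\zeta$, by Lemma 3(a). It contributes nothing unless $i\ge2$ and $v_i$ has at least two children. So any collection of the events $B_i$ contributes at most $(b-1)\zeta$. There are now two cases.

*Case 1: every $q_i'$ is positive.* The events $O_i$ contribute nothing, by Lemma 3(c), and $Z$ contributes at most $\zeta$. The total is at most $b\zeta$.

*Case 2: there is a first index $k$ with $q_k'=0$.* Then $m_k'=r_k'$. The events $O_i$ with $i<k$ contribute nothing, and the events $B_i$ with $i\le k$ contribute at most $(b-1)\zeta$. The events of index greater than $k$, together with $Z$, have total probability $q_k$ on $D$. These events and $O_k$ therefore contribute at most
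$$q_k+(m_k-e^\varepsilon r_k')_+=\max\big(q_k,\ r_k-e^\varepsilon r_k'\big)\le\zeta,$$
by Lemma 3(a) and $q_k'=0$. The total is again at most $b\zeta$. ∎

For the rest of this section we use the values (2). As in [DVGM22], the recurrence for $f$ has one crossover point. Define
$$a_j=\frac d\kappa\,(e^{j\varepsilon}-1).$$

**Lemma 5 (Closed form).** Let $n_1$ be the least integer $j\ge0$ with $a_j>x$, where $x=\frac{e^\varepsilon-1+\zeta-e^\varepsilon\gamma}{e^{2\varepsilon}-1}$. Then $f(n)=a_n$ for $0\le n\le n_1$, and $f(n)=\beta_\zeta^{\,n-n_1}(a_{n_1})$ for $n\ge n_1$. Moreover, $n_1\ge1$ and $e^{n_1\varepsilon}\ge\kappa\theta/\delta$, where $\theta=\tanh(\varepsilon/2)$.

*Proof.* We have $\alpha_\gamma(p)\le\beta_\zeta(p)$ exactly when $p\le x$. The formulas follow, because $a_j=\alpha_\gamma^j(0)$ and $f$ is nondecreasing.

Since $\zeta\ge\gamma$, we have $x\ge\frac{1-\gamma}{e^\varepsilon+1}>0$, so $n_1\ge1$. The inequality $a_{n_1}>\frac{1-\gamma}{e^\varepsilon+1}$ rearranges to $e^{n_1\varepsilon}>1+(1-\gamma)\theta/\gamma\ge\theta/\gamma$. ∎

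*Proof of Theorem 1.* Lemma 4 gives privacy, and Lemma 2 gives the release probability. The output is closed under ancestors by construction. By Lemma 5 and (1), each value of $\mu$ takes a constant number of arithmetic operations, exponentials, logarithms and roundings. Each non-empty partition enters at most one product $r_v$. ∎

### 2.3 Optimality among all mechanisms

Why must $\delta$ be divided by $\kappa$? If a few users share a whole path, the mechanism has $\kappa$ choices for the lowest partition it releases, and one of these choices is unlikely. Further users can then be placed at exactly that level. This is a packing argument in the spirit of [HT10].

**Lemma 6.** For all integers $0\le j\le n$,
$$p^*(n)\le\beta_\delta^{\,n-j}(a_j+\Delta_j),\qquad\text{where }\Delta_j=2d\big(\cosh(\varepsilon/2)\,e^{j\varepsilon/2}-1\big).$$

*Proof.* Fix an $(\varepsilon,\delta)$-DP mechanism and a path $v_1,\dots,v_\kappa$ ending at a root. Let $F_i$ be the event that $v_i$ is released and $v_1,\dots,v_{i-1}$ are not. These events are disjoint.

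Let $k=\lfloor j/2\rfloor$, and let $D_0$ consist of $k$ users at $v_1$. The empty database has empty output. By (1), the output on $D_0$ is therefore non-empty with probability at most $d(e^{k\varepsilon}-1)$. So some $F_i$ has probability at most $a_k$ on $D_0$.

Let $D_1$ be $D_0$ plus $j-k$ users at $v_i$. By (1), the probability of $F_i$ on $D_1$ is at most
$$e^{(j-k)\varepsilon}a_k+d(e^{(j-k)\varepsilon}-1)\le a_j+d(e^{(j-k)\varepsilon}-1).$$
Removing the first $k$ users from $D_1$ empties $v_1,\dots,v_{i-1}$. So the probability that one of them is released on $D_1$ is at most $d(e^{k\varepsilon}-1)$. Adding the two bounds, $v_i$ is released on $D_1$ with probability at most
$$a_j+d\big(e^{\lceil j/2\rceil\varepsilon}+e^{\lfloor j/2\rfloor\varepsilon}-2\big)\le a_j+\Delta_j.$$
Finally, add $n-j$ more users at $v_i$. Each addition applies $\beta_\delta$ to the bound, and the final count of $v_i$ is $n$. ∎

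The proof also works when users can be located only at leaves, provided each of $v_2,\dots,v_\kappa$ has a child off the path. A user at $v_i$ is then replaced by a user at a leaf in that child's subtree.

*Proof of Theorem 2.* The lower bound in part 1 is Theorem 1. For the upper bounds, note that (1) gives, for $t\ge0$ and $\Delta\ge0$,
$$\beta_\delta^t(p+\Delta)-\beta_\zeta^t(p)=e^{-t\varepsilon}\Delta+(1-e^{-t\varepsilon})(d-c)\le\Delta+d-c.\tag{5}$$
Write $C=\cosh(\varepsilon/2)$.

*Part 1.* We may assume $\pi_{\rm nest}(n)<1$, so that $\pi_{\rm nest}(n)=f(n)$. Take $j=\min(n,n_1)$. Lemmas 5 and 6 and (5) give
$$p^*(n)\le f(n)+\Delta_j+d=f(n)+2Cde^{j\varepsilon/2}-d.$$
Since $a_j\le f(n)$,
$$de^{j\varepsilon/2}=\sqrt{\kappa da_j+d^2}\le\sqrt{\kappa df(n)}+d.$$
Using $2C-1\le C^2\le\kappa C^2$, we conclude that
$$p^*(n)\le f(n)+2C\sqrt{\kappa df(n)}+\kappa C^2d=\big(\sqrt{f(n)}+C\sqrt{\kappa d}\big)^2.$$

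*Part 2.* Take $j=\min(n+1,n_1)\ge1$. Then $e^{j\varepsilon/2}\ge\kappa/\theta$. For $j=n+1$ this is the assumption on $n$. For $j=n_1$ it follows from Lemma 5 and $\kappa\delta\le\theta^3$. Since $2Cd=e^{-\varepsilon/2}\delta/\theta$,
$$\Delta_{j-1}\le\frac\delta\theta\,e^{(j/2-1)\varepsilon}\le\frac\delta\kappa\,e^{(j-1)\varepsilon}=a_j-a_{j-1}.$$
Apply Lemma 6 with $j-1$, and then (5):
$$p^*(n)\le\beta_\delta^{\,n+1-j}(a_j)\le f(n+1)+d-c.$$
The claim follows, because $d-c=(1-1/b)d$ and $p^*(n)\le1$. ∎

### 2.4 Comparison on every database

Theorem 2 concerns worst-case guarantees. On any given database, the advantage of any other mechanism is limited to a number of users that does not depend on $\delta$.

**Theorem 3.** Let $s=\lceil\frac1\varepsilon\ln\kappa\rceil$, and set $\pi_{\rm opt}(n)=0$ for $n<0$. For every $(\varepsilon,\delta)$-DP partition selection mechanism $\mathcal M$, every database $D$ and every partition $v$,
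$$\mathbb P[v\in\mathcal M(D)]\le\pi_{\rm opt}(n_v),\qquad\mathbb P[v\in\mathcal M_{\rm nest}(D)]\ge\pi_{\rm opt}(n_v-2s).$$

Summing over $v$ compares expected output sizes. For $\kappa=1$ we have $s=0$, which is the optimality theorem of [DVGM22].

*Proof.* The first inequality is the argument of [DVGM22]. Remove the users who contribute to $v$, and add them back one at a time. The release probability starts at $0$, and each step is bounded by the nondecreasing map $\min(\alpha_\delta,\beta_\delta,1)$.

For the second, we show that $\pi_{\rm opt}(n)\le f(n+2s)$ for $n\ge0$. We have $\pi_{\rm opt}(n)\le\beta_\delta^{\,n-i}(\alpha_\delta^i(0))$ for $0\le i\le n$. Also, $\alpha_\delta^i(0)\le a_{i+s}$, because $e^{s\varepsilon}\ge\kappa$. If $n+s\le n_1$, taking $i=n$ gives $\pi_{\rm opt}(n)\le f(n+s)$, which suffices.

Otherwise, let $t=n+s-n_1>0$. Then $\pi_{\rm opt}(n)\le\beta_\delta^t(a_{n_1})$. If $n_1\ge s$, this follows by taking $i=n_1-s$. If $n_1<s$, take $i=0$ and use $0\le\beta_\delta^{\,s-n_1}(a_{n_1})$. By (1), Lemma 5 and $c\le d$,
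$$1+d-\pi_{\rm opt}(n)\ge e^{-t\varepsilon}(K-a_{n_1})=e^{s\varepsilon}\big(K-f(n+2s)\big)\ge\kappa\big(K-f(n+2s)\big).$$
Since $\kappa c\ge d$, this gives $1-\pi_{\rm opt}(n)\ge\kappa(1-f(n+2s))$. The claim follows if $f(n+2s)\le1$, and is trivial otherwise. ∎

## 3 Streaming interpretation

Suppose that each user arrives once, with one key, at a time in $\{1,\dots,\kappa\}$. After each time step, we want to publish as many of the keys seen so far as possible. The stream is fixed in advance, and privacy applies to the whole sequence of outputs.

This is nested partition selection. The partition $(u,t)$ contains the users with key $u$ who arrived by time $t$, and its parent is $(u,t+1)$. The height is $\kappa$, and $b=1$.

**Definition 6 (Online mechanism).** A mechanism is *online* if, for each $t$, the joint law of its outputs up to time $t$ depends only on the users who arrived by time $t$.

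The bottom-up order is the order of time, so $\mathcal M_{\rm nest}$ is online. For each key it stores a count, the current value of $q$, and whether the key has been released. Under the conditions of Theorem 2, part 2, it is within one user of every mechanism, even one that sees the future. Among online mechanisms, it stays nearly optimal for horizons far beyond $1/\delta$.

**Theorem 4 (Online optimality).** Let $\kappa\ge2$. For every online $(\varepsilon,\delta)$-DP partition selection mechanism $\mathcal M$ and every $n$,
$$g_{\mathcal M}(n)\le\pi_{\rm nest}(n)+5\lceil\log_2\kappa\rceil\sqrt{(1+1/\varepsilon)\,\delta}.$$

The proof uses the halving adversary of [CLN+24], which alternates one halving with one insertion. We instead time the halvings so that the interval shrinks by about $e^\varepsilon$ per user, and only during the last insertions.

*Proof.* Let $\ell=\lceil\log_2\kappa\rceil$ and $\lambda=\sqrt{(1+1/\varepsilon)\delta}$. We may assume $n\ge1$ and $\pi_{\rm nest}(n)+5\ell\lambda<1$. Then $\pi_{\rm nest}(n)=f(n)$ and $3\lambda<1$. Put $j=\min(n,n_1)$.

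Fix a key, and let $I$ be the first time it is released, with $I=\infty$ if it never is. Start with the empty stream and the interval $J=\{1,\dots,\kappa\}$. In rounds $k=1,\dots,j$, do the following.

1. While $|J|>1$ and $|J|\ge3\lambda e^{(j-k)\varepsilon}$, split $J$ into two intervals whose sizes differ by at most one. Keep the one with the smaller *density* $\mathbb P[I\in J]/|J|$ on the current stream.
2. Call the resulting interval $J_k$, and add a user with this key at time $\min J_k$.

There are at most $\ell$ splits in total, and each keeps at least a third of the interval. Therefore:

* $|J_k|=\kappa$ or $|J_k|\ge\lambda e^{(j-k)\varepsilon}$;
* $|J_k|=1$ or $|J_k|<3\lambda e^{(j-k)\varepsilon}$.

In particular, $J_j$ is a single time $t$, and all $j$ users arrive by time $t$.

*The probability that $I=t$.* A split does not increase the density. The insertion in round $k$ takes a density $z$ to at most $e^\varepsilon z+\delta/|J_k|$. So the density after round $k$ is at most
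$$z_k=\sum_{i=1}^k\frac{\delta e^{(k-i)\varepsilon}}{|J_i|},\qquad\text{and}\qquad e^{(j-k)\varepsilon}z_k\le z_j.$$
In $z_j$, the terms with $|J_i|=\kappa$ sum to at most $a_j$. Every other term has $e^{(j-i)\varepsilon}<\kappa/\lambda$, and is at most $\delta\min(e^{(j-i)\varepsilon},1/\lambda)$. Among these, the terms with $e^{(j-i)\varepsilon}\le1/\lambda$ are bounded by a geometric series of sum at most $(1+1/\varepsilon)\delta/\lambda$. At most $1+\frac1\varepsilon\ln\kappa$ terms remain. Hence
$$z_j\le a_j+\frac\delta\lambda\Big(2+\frac{1+\ln\kappa}\varepsilon\Big)\le a_j+2\ell\lambda\le1.$$

*The probability that $I<t$.* We track $\mathbb P[I<\min J]$, which starts at $0$. Insertions do not change it, because the mechanism is online. Splits in round 1 do not change it, because the stream is empty. A split in round $k+1$ requires $|J_k|>1$, and adds at most
$$\mathbb P[I\in J_k]\le|J_k|\,z_k\le3\lambda z_j\le3\lambda.$$
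So at the end, $\mathbb P[I<t]\le3\ell\lambda$.

Altogether, $\mathbb P[I\le t]\le a_j+5\ell\lambda$. Add $n-j$ more users at time $t$. The key now has $n$ users by time $t$. By Lemma 5 and (5), with $c=d$, it is released by then with probability at most $\beta_\delta^{\,n-j}(a_j+5\ell\lambda)\le f(n)+5\ell\lambda$. ∎

## 4 Numerical evaluation

The table gives the smallest number of users that guarantees release with probability at least $1/2$, for $\varepsilon=1$ and $\delta=10^{-5}$. The entries come from the closed forms, and the last row uses part 1 of Theorem 2.

| Height $\kappa$ | 1 | 2 | 4 | 16 | 64 | 1024 |
|---|---|---|---|---|---|---|
| [DVGM22] with budget $(\varepsilon/\kappa,\delta/\kappa)$ | 12 | 23 | 44 | 174 | 693 | 11080 |
| $\mathcal M_{\rm nest}$ | 12 | 13 | 13 | 15 | 16 | 19 |
| Lower bound for every mechanism | 12 | 13 | 13 | 15 | 16 | 19 |

In each column, $\mathcal M_{\rm nest}$ is exactly optimal. For example, when $\kappa=1024$ we have $\pi_{\rm nest}(18)\approx0.373$ and $\pi_{\rm nest}(19)\approx0.769$, while Theorem 2 gives $p^*(18)<0.49$.

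For a stream with $\varepsilon=1$, $\delta=10^{-10}$ and $2^{30}$ time steps, the error term in Theorem 4 is below $0.0022$.

## 5 Discussion

Each partition sends its parent a count, one real number and one bit, so disjoint subtrees can be processed in parallel. The values $q_v$ depend on the private data and must not be published. Our analysis assumes exact arithmetic.

**Extension to several hierarchies.** Suppose each user contributes one path to each of $w$ hierarchies, whose heights $\kappa_i$ sum to $\kappa$. Run $\mathcal M_{\rm nest}$ on the $i$-th with budget $(\varepsilon/w,\delta\kappa_i/\kappa)$. By basic composition, the result is $(\varepsilon,\delta)$-DP. Every partition gets at least the probability of [DVGM22] for $(\varepsilon/w,\delta/\kappa)$. We do not claim optimality for $w>1$.

**Extension to bounded differential privacy.** In bounded DP, neighbors differ by replacing one user. The suggestion in [DVGM22] is to halve the budget, which doubles the leading term of the threshold. The two inequalities of Lemma 4 can be tuned separately, and this avoids the doubling.

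**Theorem 5.** For every $\eta\in(0,1)$, there is a partition selection mechanism satisfying bounded $(\varepsilon,\delta)$-DP that releases $v$ with probability at least $1-\eta$ whenever
$$n_v\ge2+\frac1\varepsilon\Big(\sqrt{\ln(\kappa/\delta)}+\sqrt{\ln(1/\eta)}\Big)^2.$$

*Proof.* Write $\varepsilon=\varepsilon_1+\varepsilon_2$. Use the construction of Section 2.1 with $\varepsilon_2$ in place of $\varepsilon$, and with $A=e^{\varepsilon_1}$, $\gamma=\delta/\kappa$ and $\zeta=0$. Call it $\mathcal M$. If $D_1$ and $D_2$ are each $D$ plus one user, Lemma 4 gives
$$\mathbb P[\mathcal M(D_1)\in S]\le e^{\varepsilon_1}\mathbb P[\mathcal M(D)\in S]+\delta\le e^{\varepsilon}\,\mathbb P[\mathcal M(D_2)\in S]+\delta.$$

The difference between the two branches in the recurrence for $f$ is increasing. So the first branch is used for some number $j$ of initial steps, and the second is used from then on. If $j\ge1$, then $\gamma A^{j-1}\le f(j)<1$. In all cases, $j\le1+\ln(\kappa/\delta)/\varepsilon_1$.

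Each later step multiplies $1-f$ by $e^{-\varepsilon_2}$. By Lemma 2, it suffices to have $2+\ln(\kappa/\delta)/\varepsilon_1+\ln(1/\eta)/\varepsilon_2$ users. Choose $\varepsilon_1$ and $\varepsilon_2$ proportional to $\sqrt{\ln(\kappa/\delta)}$ and $\sqrt{\ln(1/\eta)}$. ∎

This helps even for $\kappa=1$. For fixed $\varepsilon$ and $\eta$, as $\delta\to0$, the threshold is $(1+o(1))\frac1\varepsilon\ln\frac1\delta$. The constant is optimal if there are at least two partitions: moving the users of $v$ elsewhere one at a time bounds its release probability by $d(e^{n_v\varepsilon}-1)$.

## 6 Conclusion

The optimal one-level rule of [DVGM22] extends to all levels of a hierarchy with no loss in $\varepsilon$. The only cost is a division of $\delta$ by the height, and this cost is unavoidable when $\kappa\delta$ is small.

Two questions remain. For branching hierarchies, can the additive term in part 2 of Theorem 2 be removed by a better mechanism? This would also determine, to within one user, the count needed for release with probability exactly $1$. And what is the optimal guarantee when partitions cross, as in GROUP BY CUBE?
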